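# Subsampling Steerable Fields: The Optimal Equivariance Error of Linear 3D Steerable Blocks

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much equivariance is lost when steerable feature fields are stored on a grid. We study linear blocks that convolve a scalar field on $\mathbb R^3$ with steerable kernels of order at most $L$, keep the result on $\mathbb Z^3$, and decode it to a scalar field. The receptive radius is $R$ and the number of channels is unrestricted. With a steerable decoder and fixed $L$, the least relative $\mathrm{SE}(3)$-equivariance error is $\Theta_L(e^{-\pi\sqrt{n_{L+1}}R})$, where $n_j$ is the $j$-th positive integer that is a sum of three squares. With unbounded order it is $\exp(-\frac{3\pi^2}{20}R^2+O(R))$. This improves on the exponential rate of isotropic low pass filtering, and it is a floor caused by steerability: with an unconstrained decoder and unbounded order, the infimum is zero for $R\ge2$. We also find the exact exponent for unconstrained decoders at every fixed order, and the optimal rate for global pooling on the grid.

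## 1 Introduction

Equivariant networks are designed in continuous space and evaluated on grids. The 3D Steerable CNNs of Weiler, Geiger, Welling, Boomsma and Cohen [1] show how much this can matter. Their kernels solve the $\mathrm{SE}(3)$ constraint exactly, yet with ordinary strided convolutions their network classifies only 36% of rotated Tetris pieces correctly. A low pass filter before each subsampling step raises this to 99%. The same work treats high angular frequencies as a source of aliasing and cuts them off at small radii.

In this paper we ask how far such anti-aliasing can be improved. We isolate one subsampling step in a linear block, which consists of a steerable convolution of a scalar field, restriction to the grid, and a decoder back to a scalar field. We then optimize over all radial profiles and all multiplicities.

Fields of higher order turn out to be able to cancel aliasing. The aliases of a grid are indexed by integer vectors, which lie on spheres of radii $1,\sqrt2,\sqrt3,2,\sqrt5,\sqrt6,\sqrt8,\dots$. Each additional feature order removes all the aliases on one more sphere, and we prove that the resulting exponent is optimal. The table gives the least error at receptive radius $R$, measured in strides.

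| Decoder | Fixed order $L$ | Unbounded order |
|---|---|---|
| steerable | $\Theta_L\big(e^{-\pi K_LR}\big)$ | $\exp\big(-\tfrac{3\pi^2}{20}R^2+O(R)\big)$ |
| unconstrained | $e^{-(\pi d_L+o(1))R}$ | $0$ for $R\ge2$ |

Here $K_L$ is the radius of the $(L+1)$-st sphere, and $d_L$ is the least diameter of a circle through $2L+2$ points of $\mathbb Z^3$. The constant $3\pi^2/20$ reflects the fact that five sixths of the positive integers are sums of three squares.

An isotropic low pass filter is the case $L=0$, where no decoder achieves an error below $e^{-\pi R}/3$. Vector fields already improve the exponent by a factor $\sqrt2$, and fields of order $O(R^2)$ make it quadratic in $R$. Conversely, no choice of orders, multiplicities or weights takes a fully steerable block below this quadratic floor.

We also determine the optimal rate for global pooling on a grid. That result applies to compactly supported outputs of any equivariant network, linear or not.

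## 2 Related Work

The steerable kernel constraint was solved for $\mathrm{SE}(3)$ in [1], for planar groups in [2], and for compact groups in [3]. These results concern continuous space. The effect of subsampling on translation equivariance was studied in [4, 5]. The remedies in [5, 6, 7], like the one in [1], suppress the frequencies that would alias, with a windowed low pass filter in the case of [6]. Shiftable transforms, steerable pyramids and steerable wavelets [8, 9, 10] also rely on exact or approximate band limitation. We are not aware of an earlier lower bound that holds for all multiplicities, or of a steerable construction whose error is superexponentially small in the radius.

Cancelling aliases between channels is a classical idea from generalized sampling [11] and filter banks [12]. The new feature here is the rotation constraint, under which cancelling one alias forces cancellation on a whole sphere.

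The same spheres occur in the Steinhaus tiling problem. An integrable function tiles with every rotated copy of $\mathbb Z^d$ exactly when its Fourier transform vanishes on them, and for $d\ge2$ no nonzero function of compact support does so. See [14, 15] and the account in [16, §2.1]. Theorem 7 is a quantitative version of this obstruction for $d=3$, with the sharp constant in the exponent.

Two analytic ideas are borrowed. The window $\cos(\alpha\sqrt{z^2-K^2})$ is the limiting Dolph–Chebyshev window of van der Maas [13]. The choice of a zero density that saturates the available nodes, in Lemmas 3 and 4, follows the constrained equilibrium method of Rakhmanov [17].

## 3 Subsampled feature fields

We take the stride as the unit of length and write $\hat f(\xi)=\int f(x)e^{-2\pi i\xi\cdot x}dx$. The letter $C$ denotes an absolute constant that may change between occurrences. Let $Y^l$ be the vector of real orthonormal spherical harmonics of order $l$, extended to homogeneous polynomials. We use three standard facts.

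**(F1) Phragmén–Lindelöf** [18, Ch. 6]. If $G$ is entire, $|G(z)|=O(e^{\tau|z|})$, and $|G|\le M$ on $\mathbb R$, then $|G(z)|\le Me^{\tau|\operatorname{Im}z|}$. We write $\mathcal B_\tau$ for the class of entire functions with such a bound.

**(F2) Paley–Wiener–Schwartz** [19, §7.3]. An entire function on $\mathbb C^d$ that is $O(e^{2\pi\rho|\operatorname{Im}\zeta|})$ and decreases rapidly on $\mathbb R^d$ is the Fourier transform of a smooth function supported in $\{|x|\le\rho\}$. For radial functions we combine this with the inequality $|\operatorname{Im}\sqrt{\zeta\cdot\zeta}|\le|\operatorname{Im}\zeta|$.

**(F3) Bochner–Hecke and the addition theorem** [20, Ch. IV]. The Fourier transform of a bounded, compactly supported function $\varphi(|x|)Y^l(x/|x|)$ is $h(\zeta\cdot\zeta)Y^l(\zeta)$ with $h$ entire. The product $Y^l(\eta)^TY^l(\xi)$ is a polynomial in $\eta\cdot\eta$, $\xi\cdot\xi$ and $\eta\cdot\xi$. It has degree $l$ in $\eta\cdot\xi$, with constant leading coefficient.

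### 3.1 Blocks and their equivariance error

Kernels are bounded, measurable and compactly supported. The *radius* of a kernel is that of the smallest ball about the origin containing its support. By [1], the steerable kernels between scalar fields and fields of order $l$ have the form $\varphi(|x|)Y^l(x/|x|)$.

A *block* is an operator on $L^2(\mathbb R^3)$ of the form

$$
[Tf](y)=\sum_c\sum_{x\in\mathbb Z^3}\lambda_c(y-x)^T[\kappa_c\star f](x),\qquad [\kappa\star f](x)=\int\kappa(z-x)f(z)\,dz .
$$

Here $c$ ranges over a finite set, $\kappa_c$ is a real steerable kernel of order $l_c$, and $\lambda_c$ is a kernel with values in $\mathbb R^{2l_c+1}$. The *order* of the block is $\max_cl_c$. Its *receptive radius* is $\max_c(\operatorname{rad}\kappa_c+\operatorname{rad}\lambda_c)$.

The decoder is *steerable* if each $\lambda_c$ is steerable of order $l_c$, so that it is a transposed steerable convolution. It is *free* if the $\lambda_c$ are unconstrained. Free decoders include any stack of finite linear convolutions on the grid followed by a compactly supported interpolation kernel.

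With $U_gf=f\circ g^{-1}$, define

$$
\operatorname{err}(T)=\sup_{g\in\mathrm{SE}(3)}\frac{\|U_gT-TU_g\|}{\|T\|}\le2 .
$$

Every rigid motion is a product of two half-turns. Restricting $g$ to rotations about arbitrary axes therefore changes this quantity by at most a factor of two.

Let $\varepsilon_L(R)$ be the infimum of $\operatorname{err}(T)$ over nonzero blocks with a steerable decoder, order at most $L$ and receptive radius at most $R$. Define $\varepsilon_L^{\rm free}(R)$ in the same way for free decoders. We write $L=\infty$ when the order is unrestricted.

### 3.2 Symbols and aliases

For a bounded, compactly supported function $Q$ on $\mathbb R^3\times\mathbb R^3$, let $T_Q$ be the operator with integral kernel $\sum_{x\in\mathbb Z^3}Q(y-x,z-x)$. By Schur's test, $\|T_Q\|$ is at most $\|Q\|_\infty$ times a constant depending on the support. The *symbol* of $Q$ is the entire function

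$$
A(\eta,\xi)=\iint Q(y,z)\,e^{-2\pi i(\eta\cdot y-\xi\cdot z)}\,dy\,dz .
$$

A block of receptive radius $R$ has $Q(y,z)=\sum_c\lambda_c(y)^T\kappa_c(z)$, supported in $|y|+|z|\le R$. Its symbol is $\sum_c\hat\lambda_c(\eta)^T\hat\kappa_c(-\xi)$.

For translations $t$, the map $t\mapsto U_tT_QU_t^{-1}$ is $\mathbb Z^3$-periodic and strongly continuous. Its $k$-th Fourier coefficient $T_k$ has integral kernel $\int_{\mathbb R^3}e^{-2\pi ik\cdot t}Q(y-t,z-t)\,dt$. Hence

$$
\widehat{T_kf}(\eta)=A(\eta,\eta+k)\hat f(\eta+k),\qquad\|T_k\|=\sup_{\eta\in\mathbb R^3}|A(\eta,\eta+k)| .\tag{1}
$$

The term $T_0$ is a convolution, and the other terms are the *aliases*.

**Lemma 1.** *Let $\|T_Q\|=1$, $E=\operatorname{err}(T_Q)$ and $m(\eta)=\int_{\mathrm{SO}(3)}A(r\eta,r\eta)\,dr$. For all $\eta\in\mathbb R^3$ and $k\in\mathbb Z^3\setminus\{0\}$,*

$$
|A(\eta,\eta+k)|\le E,\qquad|A(\eta,\eta)-m(\eta)|\le E,\qquad\sup_{\mathbb R^3}|m|\ge1-E .
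$$

*Proof.* Average $U_gT_QU_g^{-1}$ over translations in $[0,1]^3$ and then over rotations. The result $\bar T$ is the Fourier multiplier $m$, and $\|T_Q-\bar T\|\le E$. This gives the third inequality. The Fourier coefficients of $t\mapsto U_t(T_Q-\bar T)U_t^{-1}$ have norm at most $E$, and (1) gives the other two. ∎

### 3.3 Cancelling aliases shell by shell

Let $n_1<n_2<\cdots$ be the values of $|k|^2$ for $k\in\mathbb Z^3\setminus\{0\}$. Put

$$
K_L=\sqrt{n_{L+1}},\qquad\nu(x)=\#\{j:n_j\le x\},\qquad\delta=\tfrac56 .
$$

By Legendre's three-square theorem, the $n_j$ are the positive integers not of the form $4^a(8b+7)$. The excluded integers up to $x$ number $\sum_{a\ge0}\lfloor(4^{-a}x+1)/8\rfloor$, and no integer congruent to $1$ or $2$ modulo $4$ is excluded. Consequently

$$
\nu(x)=\delta x+O(\log(2+x)),\qquad n_j\le2j,\qquad K_{L+1}-K_L\le1 .\tag{2}
$$

The constructions for steerable decoders use the polynomial

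$$
P_L(t)=\prod_{j=1}^L(1-t/n_j).
$$

Multiplying a symbol by $P_L(|\eta-\xi|^2)$ leaves $T_0$ unchanged and removes every alias with $|k|<K_L$. This factor is rotation invariant and has degree $L$ in $\eta\cdot\xi$. Starting from scalar fields, it therefore costs only fields of order up to $L$.

As an illustration, ignore compact support and let both kernels be a normalized Gaussian $\gamma$ of width $\sigma$. Then $\|T_k\|=e^{-\pi^2\sigma^2|k|^2}$. The factor

$$
P_1(|\eta-\xi|^2)=1-|\eta|^2-|\xi|^2+2\,\eta\cdot\xi
$$

is realized with the scalar kernels $\gamma,\nabla^2\gamma$ and the vector kernel $\nabla\gamma$. For $\sigma=0.6$, it lowers the largest alias from about $2.9\cdot10^{-2}$ to $8.2\cdot10^{-4}$ without adding any blur.

### 3.4 From symbols to kernels

Let $\mathcal P_L$ be the span of the polynomials of degree at most $L$ in $\xi$, with coefficients in $\mathbb R[\eta,|\xi|^2]$.

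**Lemma 2.** *Let $W$ be smooth with compact support in $\{|y|+|z|<R\}$, and let $A$ be its symbol multiplied by a polynomial $\Pi(\eta,\xi)$. Let $\mu$ be real, radial, bounded and continuous, with $\mu(0)\ne0$. Put*

$$
\Delta=\sup_\eta|A(\eta,\eta)-\mu(\eta)|+\sum_{k\ne0}\sup_\eta|A(\eta,\eta+k)| .
$$

*Then $4\Delta/|\mu(0)|$ is an upper bound for*

1. *$\varepsilon_L(R)$, if $W$ is radial in $y$ and in $z$, and $\Pi=P_L(|\eta-\xi|^2)$;*
2. *$\varepsilon^{\rm free}_L(R)$, if $W$ is radial in $z$ and $\Pi\in\mathcal P_L$;*
3. *$\varepsilon^{\rm free}_\infty(R)$, if $\Pi=1$.*

*Proof.* We may assume $\Delta\le|\mu(0)|/2$. The function $A$ is the symbol of $Q=\Pi(\nabla_y/2\pi i,-\nabla_z/2\pi i)W$. By (1), $T_Q=\sum_kT_k$ is within $\Delta$ of the multiplier $\mu$. This multiplier is equivariant and commutes with complex conjugation. So $T_{\operatorname{Re}Q}$ is also within $\Delta$ of it, has norm at least $|\mu(0)|/2$, and has error at most $4\Delta/|\mu(0)|$. Since $\operatorname{err}$ is continuous at nonzero operators, it remains to approximate $\operatorname{Re}Q$ uniformly by kernels of admissible blocks.

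Take a smooth radial partition of unity $(\chi_i)$ with thin supports. If they are thin enough, the radii of $\chi_i$ and $\chi_j$ sum to less than $R$ whenever $\chi_i(y)\chi_j(z)W\not\equiv0$. In each of these finitely many terms, approximate $W$ by a polynomial in the $C^{\deg\Pi}$ norm. This approximates $W$ by finite sums of products $\alpha(y)\beta(z)$, where the two radii sum to less than $R$ and each factor is a polynomial times a radial function.

Such a $\beta$ is a linear combination of components of steerable kernels, which proves case 3. In case 2, average the approximation over rotations of $z$, so that each $\beta$ is radial. In case 1, average over rotations of $y$ as well.

Now apply the differential operator. In case 2, $\Pi$ is a combination of components of $|\xi|^{2b}Y^l(\xi)$ with $l\le L$ and coefficients in $\mathbb R[\eta]$. In case 1, (F3) shows that $\Pi$ is a linear combination of terms $|\eta|^{2a}|\xi|^{2b}Y^l(\eta)^TY^l(\xi)$ with $l\le L$. For smooth radial $\beta$, the kernel $Y^l(\nabla)(\nabla^2)^b\beta$ is steerable of order $l$ and has no larger support. Taking real parts gives blocks of the required kind. ∎

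## 4 Bandlimited functions on the shells

The main results depend on how large a function in $\mathcal B_\tau$ can be at $0$ if it is small at all the points $\pm\sqrt{n_j}$. We answer this from both sides.

We use the even function $\psi(z)=\prod_{j\ge1}\operatorname{sinc}(z/2j^2)$, where $\operatorname{sinc}\zeta=\sin\zeta/\zeta$. We have $|\operatorname{sinc}\zeta|\le e^{|\operatorname{Im}\zeta|}\min(1,1/|\zeta|)$ and $\sum_j1/2j^2<1$. At least $\sqrt{|z|}/3-1$ indices satisfy $|z|/2j^2\ge e$. Therefore

$$
\psi(0)=1,\qquad|\psi(z)|\le\exp\big(1+|\operatorname{Im}z|-\sqrt{|z|}/3\big).\tag{3}
$$

### 4.1 The construction

**Lemma 3.** *There is an absolute constant $C_0$ with the following property. Let $K=K_L$ and $\tau\ge4\delta K+C_0$. Then there is an even function $a\in\mathcal B_{\tau-1}$, real on $\mathbb R$, such that $G(z)=P_L(z^2)a(z)$ lies in $\mathcal B_{\tau-1}$ and*

$$
|G(x)|\le|\psi(x)|\quad(x\ge K),\qquad G(0)\ge\exp(\tau K-2\delta K^2-CK).
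$$

*Proof.* Let $\beta$ be a large absolute constant. Put $C_0=\beta+2$ and $\alpha=\tau-4\delta K-C_0\ge0$, and define

$$
H(z)=\cos(\beta z)\,\cos\big(\alpha\sqrt{z^2-K^2}\big)\prod_{b=1}^{\lfloor K\rfloor}\cos\big(4\delta\sqrt{z^2-b^2}\big).
$$

Then $H\in\mathcal B_{\tau-2}$ is even, and $|H|\le1$ on $[K,\infty)$. Using $\cosh s\ge e^s/2$ and $\lfloor K\rfloor(\lfloor K\rfloor+1)\ge K^2-K$, we get

$$
\log H(0)\ge\alpha K+2\delta K^2-CK\ge\tau K-2\delta K^2-CK .
$$

For $1\le x\le K$, the number of zeros of $H$ in $(0,x]$, counted with multiplicity, is at least

$$
\frac{\beta x}\pi-\frac12+\sum_{1\le b\le x}\Big(\frac{4\delta}\pi\sqrt{x^2-b^2}-\frac12\Big)\ \ge\ \delta x^2+\Big(\frac\beta\pi-C\Big)x .
$$

Here we used $\sum_{1\le b\le x}\sqrt{x^2-b^2}\ge\pi x^2/4-x$. By (2), the right side is at least $\nu(x^2)$ when $\beta$ is large enough. Hence the positive zeros $z_1\le z_2\le\cdots$ of $H$ satisfy $z_j^2\le n_j$ for $j\le L$.

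We move these zeros outwards onto the shells by setting

$$
G(z)=\psi(z)H(z)\prod_{j=1}^L\frac{z^2-n_j}{z^2-z_j^2}.
$$

Each quotient is at least $1$ at $z=0$ and lies in $[0,1]$ for $z\ge K$. This proves both inequalities. The functions $G$ and $a=G/P_L(z^2)$ are entire, bounded on $\mathbb R$ and $O(e^{(\tau-1)|z|})$, so they lie in $\mathcal B_{\tau-1}$. ∎

The exponent can be written as

$$
\tau K-2\delta K^2=\frac{\tau^2}{8\delta}-2\delta\Big(K-\frac\tau{4\delta}\Big)^2.\tag{4}
$$

For large $\tau$, the largest admissible $L$ has $K_L=\tau/4\delta+O(1)$ by (2). It gives $G(0)\ge\exp(\tau^2/8\delta-C\tau)$.

### 4.2 The converse

**Lemma 4.** *Every $G\in\mathcal B_\tau$ satisfies*

$$
|G(0)|\le C\exp\Big(\frac{(\tau+1)^2}{8\delta}\Big)\sup_{j,\pm}\big|G(\pm\sqrt{n_j})\big| .
$$

*Proof.* We may replace $G$ by its even part. We will recover $G(0)$ by interpolation on a subsequence of the $n_j$.

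*The nodes.* Put $b_0=(\tau+1)/4\delta$ and $\Lambda=2\delta b_0^2=(\tau+1)^2/8\delta$. Define

$$
N(x)=\frac{4\delta}\pi\int_0^{b_0}\sqrt{(x-b^2)_+}\,db,\qquad\text{so that}\qquad N'(x)=\frac{2\delta}\pi\arcsin\min\Big(1,\frac{b_0}{\sqrt x}\Big)\in(0,\delta].
$$

For $j\ge1$, let $x_j$ solve $N(x_j)=j$. Since $N'\le\delta$, the integers $\lfloor\delta x_j\rfloor$ are positive and strictly increasing. Set $w_j=n_{\lfloor\delta x_j\rfloor}$.

The inequality $w_j\le x$ is equivalent to $j<N((\nu(x)+1)/\delta)$. By (2) and $N'\le\delta$, the discrepancy $D(x)=\#\{j:w_j\le x\}-N(x)$ therefore satisfies

$$
|D(x)|\le C\log(1+x)\qquad(x>0).
$$

For $x<1$ this follows directly from $N(x)\le\delta x$. The constant does not depend on $\tau$. Since $N(x)=O_\tau(\sqrt x)$, the product $F(w)=\prod_j(1-w/w_j)$ is entire, and its zeros are simple.

*A lower bound for $F$.* Suppose first that $|\operatorname{Im}w|\ge1$. The identity

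$$
\frac1\pi\int_0^\infty\log\Big|\frac{s^2+b^2-w}{s^2+b^2}\Big|\,ds=\operatorname{Re}\sqrt{b^2-w}-b
$$

and the inequality $\operatorname{Re}\sqrt{b^2-w}\ge|\operatorname{Im}\sqrt w|$ give

$$
\int_0^\infty\log\Big|1-\frac wx\Big|\,dN(x)=4\delta\int_0^{b_0}\big(\operatorname{Re}\sqrt{b^2-w}-b\big)\,db\ \ge\ (\tau+1)|\operatorname{Im}\sqrt w|-\Lambda .
$$

Integration by parts shows that $\log|F(w)|$ differs from the left side by at most

$$
\int_0^\infty\frac{|D(x)|\,|w|}{x\,|x-w|}\,dx\le C\log^2(2+|w|).
$$

To see the last bound, split the integral at $|w|/2$ and $2|w|$. Thus

$$
\log|F(w)|\ge(\tau+1)|\operatorname{Im}\sqrt w|-\Lambda-C\log^2(2+|w|).\tag{5}
$$

Next let $|\operatorname{Im}w|<1$ and $\operatorname{dist}(w,\mathbb Z)\ge1/2$, and put $w'=\operatorname{Re}w+i$. The $w_j$ are distinct integers, so

$$
|F(w')/F(w)|^2\le\prod_j\big(1+|w-w_j|^{-2}\big)\le C .
$$

Also $|\operatorname{Im}\sqrt{w'}|\ge|\operatorname{Im}\sqrt w|$. Hence (5) holds for these $w$ too. Comparing factors in the same way gives $|F(w_j+i)|\le C|F'(w_j)|$, and so

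$$
\log|F'(w_j)|\ge-\Lambda-C\log^2(2+w_j).\tag{6}
$$

*Interpolation.* The function $h(w)=G(\sqrt w)\psi(\sqrt w)$ is entire. By (3) and (5), $h/F\to0$ uniformly on the circles $|w|=n+\frac12$ as the integer $n$ tends to infinity. The residue theorem for $h(w)/(wF(w))$ yields

$$
G(0)=-\sum_j\frac{G(\sqrt{w_j})\,\psi(\sqrt{w_j})}{w_jF'(w_j)} .
$$

The lemma follows from (3) and (6), because $\sum_{n\ge1}\exp\big(C\log^2(2+n)-n^{1/4}/3\big)$ is finite. ∎

## 5 Optimal equivariance on the grid

### 5.1 Steerable decoders

**Theorem 5.** *Let $R\ge1$ and let $L\ge0$ be an integer.*

**(a)** $\varepsilon_L(R)\ge4^{-L-1}e^{-\pi K_LR}$.

**(b)** *If $K_L\le3\pi R/10$, then* $\varepsilon_L(R)\le\exp\big(-\pi K_LR+\tfrac53K_L^2+CK_L\big)$.

**(c)** $\varepsilon_\infty(R)=\exp\big(-\tfrac{3\pi^2}{20}R^2+O(R)\big)$, *and order $\tfrac{3\pi^2}{40}R^2+O(R)$ suffices for this rate.*

*Proof.* Put $\tau=\pi R$.

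*Lower bounds.* Let $T$ be a block with a steerable decoder, receptive radius at most $R$, norm $1$ and error $E$. Its symbol satisfies $A(r\eta,r\xi)=A(\eta,\xi)$ for $r\in\mathrm{SO}(3)$. Consider the entire function

$$
B(u,v)=A\big(\tfrac12(-u,v,0),\tfrac12(u,v,0)\big)=\iint Q(y,z)\,e^{\pi i[u(y_1+z_1)-v(y_2-z_2)]}\,dy\,dz .
$$

Since $|y|+|z|\le R$ on the support of $Q$, the function $B$ lies in $\mathcal B_\tau$ in each variable when the other is real. When $u=\pm\sqrt{n_j}$, the two arguments of $A$ differ by a rotated lattice vector. Lemma 1 therefore gives

$$
|B(\pm\sqrt{n_j},v)|\le E\quad(v\in\mathbb R),\qquad\sup_{v\in\mathbb R}|B(0,v)|\ge1-E .\tag{7}
$$

Applying Lemma 4 to $u\mapsto B(u,v)$ gives $1-E\le CE\exp((\tau+1)^2/8\delta)$. Since $\pi^2/8\delta=3\pi^2/20$, this is the lower bound in (c).

Now suppose the order is at most $L$, and fix $s\in\mathbb R$. On the complex conic $u^2+v^2=s^2$, the arguments of $A$ satisfy

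$$
\eta\cdot\eta=\xi\cdot\xi=s^2/4,\qquad\eta\cdot\xi=(s^2-2u^2)/4 .
$$

By (F3), $B(u,v)=p(u^2)$ on this conic, for a polynomial $p$ of degree at most $L$. The point $u=\sqrt{n_j}$, $v=\sqrt{s^2-n_j}$ has $|\operatorname{Im}v|\le\sqrt{n_j}$. By (7) and (F1), $|p(n_j)|\le Ee^{\tau K_L}$ for $j\le L+1$. Lagrange interpolation and (2) give

$$
|B(0,s)|=|p(0)|\le Ee^{\tau K_L}\sum_{j=1}^{L+1}\prod_{\substack{i\le L+1\\ i\ne j}}\frac{2i}{|i-j|}=Ee^{\tau K_L}\,2^L\sum_{j=1}^{L+1}\binom{L+1}j .
$$

Thus $1-E\le2^{2L+1}e^{\tau K_L}E$, which implies (a).

*Upper bounds.* Suppose first that $\tau\ge4\delta K_L+C_0$. Take $a$ and $G$ from Lemma 3 and set

$$
A(\eta,\xi)=P_L(|\eta-\xi|^2)\;a\big(\sqrt{2|\eta|^2+2|\xi|^2}\big).
$$

By (F2), the second factor is the symbol of a smooth radial function $W$ on $\mathbb R^6$, supported in the ball of radius $(\tau-1)/(\sqrt2\,\pi)$. On this ball, $|y|+|z|\le(\tau-1)/\pi<R$.

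Let $\xi=\eta+k$ and $x=\sqrt{2|\eta|^2+2|\xi|^2}$, so that $x\ge|k|$. If $0<|k|<K_L$, then $A(\eta,\xi)=0$. If $|k|\ge K_L$, we use that $|P_L|$ is nondecreasing on $[K_L^2,\infty)$ to obtain

$$
|A(\eta,\xi)|\le|P_L(x^2)a(x)|=|G(x)|\le e^{1-\sqrt{|k|}/3}.
$$

Lemma 2 with $\mu(\eta)=a(2|\eta|)$ therefore has $\Delta\le C$, and gives $\varepsilon_L(R)\le C/G(0)$. This is (b).

The hypothesis of (b) is $4\delta K_L\le\tau$, so the range $4\delta K_L\le\tau<4\delta K_L+C_0$ remains. For bounded $\tau$, the claim follows from $\varepsilon_L\le2$. Otherwise use the largest order admissible in Lemma 3, which is smaller than $L$. By (4), this changes $\tau K-2\delta K^2$ by $O(1)$.

For (c), use this largest admissible order again. It has $K_L=\tau/4\delta+O(1)$, so (4) gives the upper bound. By (2), $L=\tau^2/16\delta+O(\tau)=\frac{3\pi^2}{40}R^2+O(R)$. ∎

For fixed $L$, parts (a) and (b) agree up to a constant factor. More generally, they give $\log(1/\varepsilon_L(R))\sim\pi K_LR$ as $R\to\infty$ whenever $L=o(R^2)$. Together with (c), they show that for large $R$, uniformly in $L$,

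$$
\log\frac1{\varepsilon_L(R)}=\Theta\Big(R\min\big(\sqrt{L+1},\,R\big)\Big).
$$

### 5.2 Free decoders

A free decoder may use the orientation of the grid, so its error measures what is lost by the encoder alone. Let $d_L$ be the least diameter of a circle containing at least $2L+2$ points of $\mathbb Z^3$. Such circles exist, since $x^2+y^2=5^j$ has $4(j+1)$ integer solutions. Distinct lattice points are at least $1$ apart, which gives $d_0=1$, $d_1=\sqrt2$ and $d_L\ge(2L+2)/\pi$.

**Theorem 6.** *For every integer $L\ge0$,*

$$
\varepsilon^{\rm free}_L(R)\ge\frac{e^{-\pi d_LR}}{2L+3}\quad(R>0),\qquad\lim_{R\to\infty}\frac{\log\varepsilon^{\rm free}_L(R)}R=-\pi d_L .
$$

*Moreover, $\varepsilon^{\rm free}_\infty(R)=0$ for $R\ge2$.*

*Proof of the lower bound.* Take an admissible block of norm $1$ and error $E$, and let $\rho\ge d_L/2$. Translate an optimal circle so that it lies on the sphere $|\xi|=\rho$. It then carries points $\xi_1,\dots,\xi_{2L+2}$ whose differences lie in $\mathbb Z^3$.

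By (F3), every function $A(\eta,\cdot)$ restricts to a trigonometric polynomial of degree at most $L$ on this circle. These form a space of dimension $2L+1$. So there is a nontrivial relation $\sum_ic_iA(\eta,\xi_i)=0$ valid for all $\eta$, and we may assume $c_1=1=\max_i|c_i|$. Taking $\eta=\xi_1$ and using Lemma 1 gives $|m(\xi_1)|\le(2L+2)E$.

Write $m(\eta)=M(|\eta|)$. The function $M$ is even and lies in $\mathcal B_{2\pi R}$, because $|y-z|\le R$ on the support of $Q$. We have shown that the entire function $\zeta\mapsto M(\sqrt{\zeta^2+d_L^2/4})$ is bounded by $(2L+2)E$ on $\mathbb R$. Applying (F1) for imaginary $\zeta$ with $|\zeta|\le d_L/2$ gives

$$
1-E\le\sup|m|\le(2L+2)E\,e^{\pi d_LR},
$$

which implies the lower bound.

*Proof of the matching upper bound.* Fix $0<\rho<d_L/2$ and $0<\theta<1$. Put $\rho'=\rho/\theta$ and

$$
S=\{k\in\mathbb Z^3:0<|k|\le\rho+\rho'\}.
$$

We will cancel the aliases in $S$ exactly and suppress the others with windows. Implied constants may depend on $L,\rho,\theta$, but not on $R$, which is large.

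**Step 1: a cancelling polynomial.** We claim that some $\Pi\in\mathcal P_L$ satisfies

$$
\Pi(\eta,\eta+k)\equiv0\quad(k\in S),\qquad\Pi(\eta,\eta)=q(|\eta|^2)\,\ell_1(\eta)\cdots\ell_J(\eta).\tag{8}
$$

Here $q$ is a real polynomial with $q(0)\ne0$. Each $\ell_i$ is the signed distance to a plane whose distance from the origin exceeds $\rho$.

The polynomials $\Pi(\eta,\eta)$, for $\Pi\in\mathcal P_L$ satisfying the first condition, form an ideal $\mathfrak a\subset\mathbb R[\eta]$. Let $\eta_0\in\mathbb C^3$ be a common zero of $\mathfrak a$, and put

$$
S_0=\{k\in S:2\eta_0\cdot k+|k|^2=0\}.
$$

The set $S_0\cup\{0\}$ lies on a real sphere centered at $-\operatorname{Re}\eta_0$, so no three of its points are collinear.

Suppose $|S_0|\le2L$. Then $S_0$ is covered by at most $L$ planes that miss $0$. So some real polynomial $p$ of degree at most $L$ vanishes on $S_0$ and has $p(0)=1$. The polynomial

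$$
p(\xi-\eta)\prod_{k\in S\setminus S_0}\big(|\xi|^2-|\eta+k|^2\big)
$$

then gives an element of $\mathfrak a$ that is nonzero at $\eta_0$, a contradiction. Hence $|S_0|\ge2L+1$.

If $S_0$ spans $\mathbb R^3$, it determines $\eta_0$, which is real and nonzero. Otherwise $S_0\cup\{0\}$ lies on a circle with center $c\in\operatorname{span}S_0$, and $|c|\ge d_L/2>\rho$. In this case $2c\cdot k=|k|^2$ for all $k\in S_0$. It follows that $(\eta_0+c)\cdot k=0$ on $S_0$, and so $(\eta_0+c)\cdot c=0$. This is the equation of a plane at distance $|c|$ from the origin.

There are finitely many possibilities for $S_0$. Thus some product of the form on the right of (8) vanishes at every complex zero of $\mathfrak a$. By Hilbert's Nullstellensatz, a power of this product lies in $\mathfrak a$. This proves the claim.

**Step 2: dividing a window by the linear factors.** Put $R_1=(R-1)/(1+\theta)$ and $\omega=1/\cosh(2\pi R_1\rho)$. Define

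$$
u(\eta)=\omega\cos\big(2\pi R_1\sqrt{\eta\cdot\eta-\rho^2}\big),\qquad v(\xi)=\omega\cos\big(2\pi\theta R_1\sqrt{\xi\cdot\xi-\rho'^2}\big).
$$

Both equal $1$ at the origin and are bounded by $1$ on $\mathbb R^3$. Also $|v(\xi)|\le\omega$ for real $\xi$ with $|\xi|\ge\rho'$.

Call an entire function $w$, depending on $R$, *good* if it has the following two properties.

- On $\mathbb C^3$, $|w(\zeta)|\le R^{O(1)}e^{2\pi R_1|\operatorname{Im}\zeta|}$.
- For real $\eta$ with $|\eta|\ge\rho$, the function $w$ and each fixed partial derivative are bounded by $(R+|\eta|)^{O(1)}\omega$.

The function $u$ is good. The first property follows from $|\operatorname{Im}\sqrt{\zeta\cdot\zeta-\rho^2}|\le|\operatorname{Im}\zeta|+\rho$. The second holds because every derivative of $\cos\sqrt x$ is bounded on $x\ge0$.

Let $w$ be good and let $\ell$ be one of the $\ell_i$. Write $\mathbf n=\nabla\ell$, and let $\operatorname{pr}$ be the orthogonal projection onto $\{\ell=0\}$. Then

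$$
w=\ell\,\tilde w+w\circ\operatorname{pr},\qquad\tilde w(\eta)=\int_0^1(\partial_{\mathbf n}w)\big(\operatorname{pr}\eta+s\,\ell(\eta)\mathbf n\big)\,ds .
$$

The plane misses the ball of radius $\rho$, so $w\circ\operatorname{pr}$ satisfies the second property on all of $\mathbb R^3$.

The function $\tilde w$ is again good. Its first property follows from the integral formula and Cauchy's estimate on discs of radius $1/R$. For the second, consider the slab $|\ell|\le|\ell(0)|-\rho$. It misses the open ball, so the integral formula gives the required bounds inside it. Outside the slab, use $\tilde w=(w-w\circ\operatorname{pr})/\ell$.

After $J$ such divisions we have $u=\ell_1\cdots\ell_J\,u_J+u_*$, where $u_J$ is good and $|u_*(\eta)|\le(R+|\eta|)^{O(1)}\omega$ on all of $\mathbb R^3$.

**Step 3: the block.** Set

$$
A(\eta,\xi)=\Pi(\eta,\xi)\,u_J(\eta)\psi(|\eta|)\,v(\xi)\psi(|\xi|),\qquad\mu(\eta)=q(|\eta|^2)\,u(\eta)v(\eta)\psi(|\eta|)^2 .
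$$

By (F2), the factor multiplying $\Pi$ is the symbol of a smooth function $W$ that is radial in $z$. It is supported in $|y|+|z|\le(1+\theta)R_1+1/\pi<R$.

On the diagonal, $A(\eta,\eta)-\mu(\eta)=-q\,u_*v\,\psi^2$, which is at most $R^{O(1)}\omega$ in modulus. The aliases with $k\in S$ vanish. For every other $k\ne0$, either $|\eta|>\rho$ or $|\eta+k|>\rho'$. Together with (3), this gives

$$
|A(\eta,\eta+k)|\le R^{O(1)}\omega\,e^{-\sqrt{|k|}/6}.
$$

Since $\mu(0)=q(0)$ does not depend on $R$, Lemma 2 gives $\varepsilon_L^{\rm free}(R)\le R^{O(1)}\omega$. Therefore

$$
\limsup_{R\to\infty}\frac{\log\varepsilon_L^{\rm free}(R)}R\le-\frac{2\pi\rho}{1+\theta}.
$$

Now let $\rho\uparrow d_L/2$ and $\theta\downarrow0$.

*Proof for unbounded order.* Mollify the indicator of $[-\frac12,\frac12]^3$ to obtain a smooth $\chi$, supported in $|y|\le0.9$, with $\sum_{x\in\mathbb Z^3}\chi(y-x)=1$. Let $\varphi$ be smooth and radial, of radius $0.1$ and integral $1$. For $W(y,z)=\chi(y)\varphi(y-z)$, the operator $T_W$ is exactly convolution with $\varphi$. Case 3 of Lemma 2 applies with $R=2$, $\mu=\hat\varphi$ and $\Delta=0$. ∎

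Since $d_0=K_0$ and $d_1=K_1$, steerable decoders attain the best possible exponent for scalar and vector features. At large orders they do not: $K_L\sim\sqrt{6L/5}$, whereas $d_L\ge(2L+2)/\pi$.

### 5.3 Global pooling

Several classifiers in [1] end by pooling scalar fields over the grid. Let $\Phi$ be any $\mathrm{SE}(3)$-equivariant map with scalar output, and let $F=\Phi(f)$. When the input is moved by $g^{-1}$, the pooled sum becomes $\sum_{x\in\mathbb Z^3}F(gx)$, whose mean over translations is $\int F$. Its relative fluctuation is

$$
\operatorname{disc}(F)=\frac{\sup_{g\in\mathrm{SE}(3)}\big|\sum_{x\in\mathbb Z^3}F(gx)-\int F\big|}{\big|\int F\big|}.
$$

**Theorem 7.** *For $R\ge1$, the infimum of $\operatorname{disc}(F)$ over continuous real $F$ with $\int F\ne0$ and support in a ball of radius $R$ is*

$$
\exp\big(-\tfrac{3\pi^2}5R^2+O(R)\big).
$$

*Smooth radial functions, which may change sign, achieve this rate.*

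*Proof.* Center the ball at the origin and put $\tau=2\pi R$, so that $\tau^2/8\delta=3\pi^2R^2/5$.

For a rotation $r$, the periodic function $t\mapsto\sum_xF(r(x+t))$ has Fourier coefficients $\hat F(rk)$. Hence $|\hat F(\xi)|\le\operatorname{disc}(F)\,|\hat F(0)|$ whenever $|\xi|=\sqrt{n_j}$. Lemma 4 applied to $z\mapsto\hat F(z,0,0)$ gives the lower bound.

For the upper bound we may assume that $R$ is large. Take $G$ from Lemma 3 with the largest admissible $L$, and define $\hat F(\xi)=G(|\xi|)$. By (F2), $F$ is smooth, radial and supported in the ball. Poisson summation gives

$$
\operatorname{disc}(F)\le\sum_{k\ne0}|G(|k|)|/G(0)\le C/G(0),
$$

and (4) completes the proof. ∎

Let $F_0$ be this radial function, normalized to have integral $1$. It can serve as a filter before pooling. For any continuous, compactly supported $F$, the pooled sum of $F_0*F$ differs from $\int F$ by at most $\operatorname{disc}(F_0)\|F\|_1$ in every pose.

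This rate cannot be obtained from stop band attenuation alone. Applying (F1) to $\zeta\mapsto\hat F(\sqrt{\zeta^2+1},0,0)$ shows that every radial filter of radius $R$ and integral $1$ has $\sup_{|\xi|\ge1}|\hat F(\xi)|\ge e^{-2\pi R}$.

## 6 Conclusion

We have determined the optimal equivariance error of one linear subsampling step applied to steerable fields. With a steerable decoder, each feature order cancels one shell of aliases, until the error reaches the floor $\exp(-\frac{3\pi^2}{20}R^2+O(R))$. With a free decoder, lattice points on circles determine the exponent at each fixed order, and there is no floor at unbounded order.

Theorems 5 and 6 concern linear blocks with scalar input and output in continuous space. They make no claim about nonlinear networks with several sampled layers. The constructions choose their own frequency response, use different kernel radii in different channels, and come with no bound on the multiplicities. Finally, for $L\sim\lambda R^2$ with $0<\lambda<3\pi^2/40$, we have determined $\log\varepsilon_L(R)$ only up to a constant factor.
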